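\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\def\mc{\mathcal}
\DeclareMathOperator{\srank}{\mbox{\normalfont S-rank}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Minimal Conditions for S-rank Recovery and Output/Input-Connectivity of Kronecker Composite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the number of measurements/inputs needed by the Kronecker product of a given replica network and a factor network on~$N$ nodes. Doostmohammadian and Khan showed that a factor network of full structural rank (S-rank) minimizes the number needed for S-rank recovery. They also showed that, if the replica network has full S-rank, a strongly connected factor network with a self-link at every node minimizes the number needed for output/input-connectivity. We give short proofs of both statements from the definitions. For the first, we copy a row/column cover of the replica network~$N$ times and cancel an invertible factor. For the second, we run one walk in each network and let the shorter one wait on a self-link. The proofs use no matchings, contractions, strongly connected components, or irreducible block forms, and they rely on no cited result.
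\end{abstract}

\section{Introduction} \label{sec_intro}
\IEEEPARstart{K}{ronecker} products of networks appear when several agents each run a copy of one dynamical system and mix their states. In distributed estimation, for example, the error dynamics are built on~$A_1\otimes A_2$, where~$A_1$ is the weight matrix of the sensor network~$\mc{G}_1$ and~$A_2$ is the matrix of the monitored system~$\mc{G}_2$~\cite{DK12,park}. Structural observability/controllability amounts to two conditions, \textit{S-rank recovery} and \textit{output/input-connectivity}~\cite{lin,shields}. The main result of Doostmohammadian and Khan~\cite[Theorems~3 and~4]{DK} identifies networks~$\mc{G}_1$ for which the composite network~$\mc{G}_1\times\mc{G}_2$ meets these conditions with the fewest measurements/inputs. For the first condition, any~$\mc{G}_1$ of full S-rank is optimal. For the second, any strongly connected self-damped~$\mc{G}_1$ is optimal, provided~$\mc{G}_2$ has full S-rank. The latter statement is used in recent observer designs for social and transportation networks~\cite{social,transport}.

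The proof in~\cite{DK} first analyzes~$\mc{G}_2$ through spanning cycle families, maximum matchings, contractions, and the partial order of its Strongly Connected Components (SCCs). It then follows the blocks of the product matrix to determine the SCCs of the composite network. The closest earlier work is~\cite{DK12}, by the same authors. There, Lemma~3 uses an invertible~$A_1$ to treat full S-rank, and Theorem~2 obtains output-connectivity from paths between copies of the parent SCCs of~$\mc{G}_2$. The SCCs of the product can also be found from the work of McAndrew~\cite{mcandrew}, which extends that of Weichsel~\cite{weichsel} to directed graphs by means of the periods of the factors. In a different direction, spectral conditions for numerical Kronecker products are given in~\cite{park,hao}.

In this paper, we prove both theorems of~\cite{DK} without decomposing any network. We compare measurements of~$\mc{G}_1\times\mc{G}_2$ directly with measurements of~$\mc{G}_2$, so we never need to know where an optimal set of measurements lies. One short lemma then replaces the preparatory material in~\cite[Sections~II-B and~III]{DK}. We also prove that the minima hold against \textit{every} competing factor network. In~\cite{DK}, this lower bound is stated without argument for connectivity, and for S-rank it is drawn from a product formula that does not extend to 0-1 patterns (see Section~\ref{sec_ex}).

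The ingredients are classical. Pairing walks of equal length is the standard device for graph products~\cite{weichsel,mcandrew}. Our lemma is K\H{o}nig's theorem~\cite{konig} in its generic-rank form~\cite{edmonds}, which we prove in full. The S-rank (term rank) of Kronecker products was studied by Brualdi~\cite{brualdi}, and we claim no novelty for bounding it by a cover. Our contribution is the short route from these ideas to the result of~\cite{DK}.

Section~\ref{sec_prob} sets up the problem and proves the lemma, and Section~\ref{sec_main} proves the two theorems. These two sections form the complete proof. Section~\ref{sec_app} applies the theorems to distributed estimation, Section~\ref{sec_ex} gives two examples, and Section~\ref{sec_con} concludes.

\section{Preliminaries and Problem Formulation} \label{sec_prob}

\subsection{Problem Statement}
A \textit{pattern} is a 0-1 matrix, and~$|\cdot|_0$ is its number of~$1$'s. A \textit{realization} of a pattern is a real matrix of the same size that vanishes wherever the pattern does. A square pattern~$\mc{A}$ defines a network with a link~$u\to v$ whenever~$\mc{A}_{vu}=1$.

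The \textit{factor} network~$\mc{G}_1$ has pattern~$\mc{A}_1\in\{0,1\}^{N\times N}$, and the \textit{replica} network~$\mc{G}_2$ has pattern~$\mc{A}_2\in\{0,1\}^{n\times n}$. The composite network~$\mc{G}_1\times\mc{G}_2$ has pattern~$\mc{A}_1\otimes\mc{A}_2$. Its nodes are the pairs~$(i,u)$, and
\begin{equation} \label{eq_link}
(i,u)\to(j,v) \iff i\to j \text{ in } \mc{G}_1 \text{ and } u\to v \text{ in } \mc{G}_2 .
\end{equation}
We call~$(1,u),\dots,(N,u)$ the \textit{copies} of~$u$, and we use the same word for the corresponding rows and columns.

\begin{prob} \label{prob}
Given~$\mc{A}_2$ and~$N$, choose~$\mc{A}_1$ and a measurement pattern~$\mc{H}_C$ to minimize~$|\mc{H}_C|_0$, subject to either (a) S-rank recovery or (b) output-connectivity of the composite network, as defined below.
\end{prob}

We treat measurements only. The statements for inputs follow by transposing all matrices. This reverses the links, commutes with~$\otimes$, and preserves every hypothesis on~$\mc{G}_1$ and~$\mc{G}_2$ used below.

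\subsection{Definitions and a Useful Lemma}
\begin{defn}
The S-rank of a pattern is the largest rank of its realizations.\footnote{Requiring the free entries to be non-zero gives the same number, because a small perturbation cannot lower the rank.} A network is Strongly Connected (SC) if every node has a walk to every node, and self-damped if every node has a self-link. Walks may repeat nodes and may have length zero.
\end{defn}

\begin{defn}
Let~$\mc{A}$ be a square pattern and~$\mc{H}$ a pattern with the same number of columns. Node~$u$ is measured if column~$u$ of~$\mc{H}$ is non-zero. We say that~$\mc{H}$

(a) \textbf{recovers the S-rank} of~$\mc{A}$ if some realization of~$\left(\begin{smallmatrix}\mc{A}\\ \mc{H}\end{smallmatrix}\right)$ has full column rank;

(b) makes the network \textbf{output-connected} if every node has a walk to a measured node.
\end{defn}

A \textit{line} is a row or a column. A set of lines \textit{covers} a matrix if it contains all the non-zero entries. A matrix covered by~$k$ lines is a sum of~$k$ matrices of rank at most one, so its rank is at most~$k$. For patterns there is a converse. The induction in its proof is a familiar one, see~\cite{rizzi}, and linear-algebraic proofs are also known, see~\cite{kung,lovasz}. We write~$e_u$ for the~$u$th unit column vector.

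\begin{lem}[K\H{o}nig] \label{lem_cover}
A pattern of S-rank~$m$ is covered by at most~$m$ lines.
\end{lem}
\begin{proof}
The zero pattern needs no lines. Otherwise, take a~$1$ in position~$(v,u)$. By induction on~$m$, it suffices to show that erasing row~$v$ or erasing column~$u$ lowers the S-rank.

Suppose neither does. The minors are polynomials in the free entries, so there is a realization~$M$ at which all those that are not identically zero are non-zero. Then~$M$ has rank~$m$, and keeps this rank when either line is erased. Hence there are vectors with~$y^\top M=0$,~$Mx=0$, and~$y_v=x_u=1$. The matrix~$M'=M+e_ve_u^\top$ is also a realization. Its row space contains~$y^\top M'=e_u^\top$, and therefore every row of~$M$. But~$e_u^\top$ is outside the row space of~$M$, since~$e_u^\top x\neq0$. Thus~$\rank M'>m$, a contradiction.
\end{proof}

\section{Main Results} \label{sec_main}
The first theorem solves Problem~\ref{prob}(a) and contains~\cite[Theorem~3]{DK}.

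\begin{thm} \label{thm_rank}
Let~$\srank(\mc{A}_2)=m\le n$, and let~$\mc{H}$ be a sparsest pattern that recovers the S-rank of~$\mc{A}_2$. For every~$\mc{A}_1$, any~$\mc{H}_C$ that recovers the S-rank of~$\mc{A}_1\otimes\mc{A}_2$ satisfies
\begin{equation} \label{eq_rank}
|\mc{H}_C|_0\ \ge\ N(n-m)\ =\ N|\mc{H}|_0 .
\end{equation}
If~$\srank(\mc{A}_1)=N$, in particular if~$\mc{G}_1$ is self-damped, then~$\mc{H}_C=I_N\otimes\mc{H}$ recovers the S-rank and attains this bound.
\end{thm}
\begin{proof}
\textbf{Necessity}: By Lemma~\ref{lem_cover}, at most~$m$ lines cover~$\mc{A}_2$. By~\eqref{eq_link}, their copies cover~$\mc{A}_1\otimes\mc{A}_2$. At most~$|\mc{H}_C|_0$ rows cover~$\mc{H}_C$. Full column rank therefore requires
\begin{equation} \nonumber
Nn\le Nm+|\mc{H}_C|_0 .
\end{equation}
The case~$N=1$,~$\mc{A}_1=(1)$ gives~$|\mc{H}|_0\ge n-m$. Equality holds because an~$m$-dimensional row space can be completed to~$\mathbb{R}^n$ by~$n-m$ unit rows.

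\textbf{Sufficiency}: Choose realizations~$A_2$ and~$H$ with~$\ker A_2\cap\ker H=\{0\}$, and an invertible realization~$A_1$ (for self-damped~$\mc{G}_1$, take~$I_N$). Suppose that both~$A_1\otimes A_2$ and~$I_N\otimes H$ annihilate a vector~$x$ with blocks~$x_1,\dots,x_N\in\mathbb{R}^n$. Multiplying the first equation by~$A_1^{-1}\otimes I_n$ gives~$A_2x_i=0$ for all~$i$. The second gives~$Hx_i=0$. Hence~$x=0$.
\end{proof}

The weights of the composite network may be regarded as independent, or as tied in the form~$A_1\otimes A_2$. Theorem~\ref{thm_rank} holds in both senses, since the lower bound applies to all realizations and is attained by a tied one. Moreover, a full-size minor that is non-zero at this realization is non-zero for almost all~$A_1$,~$A_2$, and~$H$.

The second theorem, in which weights play no role, solves Problem~\ref{prob}(b) for replica networks of full S-rank and contains~\cite[Theorem~4]{DK}.

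\begin{thm} \label{thm_conn}
Let~$\srank(\mc{A}_2)=n$, and let~$\mc{H}$ be a sparsest pattern that makes~$\mc{G}_2$ output-connected. For every~$\mc{G}_1$, any~$\mc{H}_C$ that makes~$\mc{G}_1\times\mc{G}_2$ output-connected satisfies
\begin{equation} \label{eq_conn}
|\mc{H}_C|_0\ \ge\ |\mc{H}|_0 .
\end{equation}
If~$\mc{G}_1$ is SC and self-damped, this bound is attained by measuring any one copy of each node that~$\mc{H}$ measures.
\end{thm}
\begin{proof}
\textbf{Necessity}: Let~$S$ be the set of nodes of~$\mc{G}_2$ that have a measured copy. By~\eqref{eq_link}, a walk from~$(1,u)$ to a measured node projects to a walk from~$u$ to~$S$. So measuring~$S$ makes~$\mc{G}_2$ output-connected, and~$|\mc{H}|_0\le|S|\le|\mc{H}_C|_0$.

\textbf{Sufficiency}: Fix a node~$(i,u)$. Every node of~$\mc{G}_2$ has an outgoing link, since~$\mc{A}_2$ has no zero column. In~$\mc{G}_2$, take any~$N$ steps from~$u$, and then continue to a node~$s$ measured by~$\mc{H}$. Let~$(j,s)$ be its measured copy. In~$\mc{G}_1$, go from~$i$ to~$j$ in fewer than~$N$ steps, and then repeat the self-link at~$j$ until the two walks have equal length. By~\eqref{eq_link}, together they form a walk from~$(i,u)$ to~$(j,s)$.
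\end{proof}

\section{Application in Distributed Estimation} \label{sec_app}
In distributed estimation, measuring~$(j,s)$ means that agent~$j$ has access to a measurement of state~$s$. Theorem~\ref{thm_rank} gives the measurements for S-rank recovery to all agents, whereas Theorem~\ref{thm_conn} gives each measurement for connectivity to a single arbitrary agent.

To combine the two, we use the classical criterion~\cite{lin,shields}: a pair of patterns~$(\mc{A},\mc{H})$ is \textit{structurally observable}, meaning that it has an observable realization, if and only if~$\mc{H}$ recovers the S-rank of~$\mc{A}$ and makes its network output-connected. The following corollary includes the extension to S-rank-deficient replica networks indicated after~\cite[Theorem~4]{DK}.

\begin{cor} \label{cor}
Let~$\mc{G}_1$ be SC and self-damped. Let~$\mc{H}'$ recover the S-rank of~$\mc{A}_2$, and let~$\mc{H}$ make~$\mc{G}_2$ output-connected. If~$\mc{H}_C$ contains the rows of~$I_N\otimes\mc{H}'$ and measures a copy of each node that~$\mc{H}$ measures, then~$(\mc{A}_1\otimes\mc{A}_2,\mc{H}_C)$ is structurally observable.
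\end{cor}
\begin{proof}
Neither sufficiency argument above uses sparsity. The first shows that~$\mc{H}_C$ recovers the S-rank. The second gives a walk from~$(i,u)$ to a measured node, unless the first~$N$ steps in~$\mc{G}_2$ are cut short at a node~$w$ with no outgoing link. In that case, repeating the self-link at~$i$ gives a walk from~$(i,u)$ to~$(i,w)$. Column~$(i,w)$ of~$\mc{A}_1\otimes\mc{A}_2$ is zero, so S-rank recovery forces~$(i,w)$ to be measured.
\end{proof}

If~$\srank(\mc{A}_2)=n$, then~$\mc{H}'$ may be empty. For a sparsest~$\mc{H}$, we then obtain structural observability with~$|\mc{H}|_0$ measurements, and by~\eqref{eq_conn} no factor network does better. Like~\cite[Problem~1]{DK}, the corollary concerns the pattern~$\mc{A}_1\otimes\mc{A}_2$. For numerical observability with tied weights, see~\cite{park,hao}.

\section{Illustrative Examples} \label{sec_ex}
The two examples below illustrate the theorems and explain why two steps of~\cite{DK} are avoided here.

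First, let~$N=n=2$ and
\begin{equation} \nonumber
\mc{A}_1=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
\mc{A}_2=\begin{pmatrix}1&0\\1&0\end{pmatrix}.
\end{equation}
Both patterns have S-rank~$1$. The~$1$'s of~$\mc{A}_1\otimes\mc{A}_2$ fill a~$2\times2$ submatrix, so the product has S-rank~$2$. Thus the equality case of~\cite[Lemma~2]{DK}, which is valid for tied weights, cannot give~\eqref{eq_rank} for patterns. The cover argument does give it: one column covers~$\mc{A}_2$, and its two copies cover the product. Here~$N(n-m)=2$ measurements recover the S-rank, so for independent weights the condition~$\srank(\mc{A}_1)=N$ is sufficient for optimality but not necessary.

Second, let~$\mc{G}_1$ be the path~$1\leftrightarrow2\leftrightarrow3$ with a self-link at each node, and let~$\mc{G}_2$ be the cycle~$a\leftrightarrow b$. The proof of~\cite[Theorem~4]{DK} appeals to off-diagonal entries of~$\mc{A}_1$ that lie in distinct rows and columns and span all the nodes. No such entries exist here, because rows~$1$ and~$3$ have their only off-diagonal entries in column~$2$. The proof of Theorem~\ref{thm_conn} applies unchanged and shows that measuring~$(3,a)$ suffices. From~$(1,b)$, for instance, it pairs the walks~$1,2,3,3$ and~$b,a,b,a$ to give
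\begin{equation} \nonumber
(1,b)\to(2,a)\to(3,b)\to(3,a).
\end{equation}

\section{Concluding Remarks} \label{sec_con}
We derived both main theorems of~\cite{DK} from the link rule~\eqref{eq_link} and elementary linear algebra. The lower bounds hold because covers lift from the replica network to the composite network, while walks project in the opposite direction. The proofs also show which hypotheses matter. In Theorem~\ref{thm_rank}, the choice~$I_N\otimes\mc{H}$ works for every factor network of full S-rank, whether or not it is self-damped. In Theorem~\ref{thm_conn}, full S-rank of~$\mc{G}_2$ serves only to give each node an outgoing link, and self-links in~$\mc{G}_1$ are needed only at the agents that take measurements.

\end{document}
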